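\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hC}{\widehat C}
\newcommand{\hK}{\widehat K}
\newcommand{\parab}[1]{\medskip\noindent\textbf{#1}}

\title{Competitive Temporal Network Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal network is a stream of interactions in which an edge may recur many times. Ahmed, Duffield and Rossi proved that a single-pass reservoir of $m$ edges supports unbiased estimation of link strengths and of their products. Their theorem does not bound the error. We give a reservoir algorithm that has the same unbiasedness and is also competitive with offline sampling. On every stream, its total variance over all $d$-edge subgraphs is at most $O_d(\ln\frac{m}{m-k})$ times that of the best $k$-edge sample designed with full knowledge of the stream. This holds for all $d\le k\le m-2d+1$ at once, with or without exponential link decay. We prove a matching lower bound for unbiased reservoir algorithms, even those with unlimited auxiliary memory. For link strengths and $k=m-1$, the optimal ratio is therefore $\Theta(\log m)$. We show that the corresponding ratio is unbounded for the algorithm of Ahmed et al., and at least polynomial in $m$ for Sample and Hold, Unbiased Space Saving and iterative VarOpt.
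\end{abstract}

\section{Introduction}

Messages, payments and physical contacts are recorded as timestamped interactions between pairs of vertices. The strength of a link is the number of its interactions, possibly discounted by age. The weight of a motif is the product of the strengths of its links. When the network is too large to store, these quantities must be estimated from a small reservoir of edges maintained in one pass.

Ahmed, Duffield and Rossi~\cite{adr} proposed an algorithm for this task, \textsc{Online-TNS}. Their main result \cite[Theorem 1]{adr} states that its link estimates, and the products of these estimates over distinct links, are unbiased. They also estimate the variance, but do not bound it.

If every edge arrives once, a single pass costs almost nothing. Priority sampling with $m$ slots has total variance at most that of the best offline sample of $m-1$ edges~\cite{dlt,szegedy}. Repeated edges make the problem harder, because an edge must be evicted before its final strength is known. Cohen et al.~\cite{ivaropt} showed that exact variance optimality is then impossible. This leaves the question of how much variance a single pass must lose.

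In this paper we answer that question up to constant factors, for links and for products of any fixed degree. The answer comes from a connection with randomized paging.

\smallskip\noindent\textbf{Summary of Contributions}:
\begin{itemize}
\item We give an algorithm, \textsc{Mark-TNS}, that retains the unbiasedness of \cite[Theorem 1]{adr}. Its variance is within a factor $O_d(\ln\frac m{m-k})$ of the offline optimum for $k$ edges (Theorem~\ref{thm:main}). The logarithm appears to the first power for every degree $d$.
\item We prove that no unbiased reservoir algorithm has a ratio of smaller order (Theorem~\ref{thm:lower}).
\item We bound the variance of each weighted motif count (Theorem~\ref{thm:motif}).
\item We prove that four published algorithms have much larger ratios (Theorem~\ref{thm:base}).
\end{itemize}

\section{Online Sampling Framework}

\subsection{Notation \& Problem Definition}

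\parab{Streams and strengths.} A stream is a finite sequence of interactions $(e_t,a_t)$, where $e_t$ is an edge and $a_t>0$ is a weight. As in~\cite{adr}, the stream is fixed in advance. Every prefix is itself a stream, so we take the query time to be the end. Let $K$ be the set of unique edges. For $e\in K$ and $J\subseteq K$ put
\[
C_e=\sum_{t:\,e_t=e}a_t,\qquad C_J=\prod_{e\in J}C_e .
\]
For unit weights, $C_e$ and $C_J$ are the edge and subgraph multiplicities.

\parab{The offline benchmark.} A \emph{$k$-summary of degree $d$} consists of a random set $S\subseteq K$ with $|S|\le k$ and a random number $X_J$ for each $d$-subset $J$ of $K$. We require that $\E X_J=C_J$, and that $X_J=0$ unless $J\subseteq S$. Its total variance is
\[
V_d=\sum_{J\subseteq K,\ |J|=d}\var(X_J).
\]
Let $\OPT_{k,d}$ be the infimum of $V_d$ over all such summaries. The summary may be tailored to the stream and to $d$, and its estimates need not be products.

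Write $\pi_J=\Pr(J\subseteq S)$. By Cauchy--Schwarz, $\var(X_J)\ge C_J^2(1/\pi_J-1)$, and the inverse probability estimate attains this value. For $d=1$ and $|K|>k$, the optimum $\OPT_k:=\OPT_{k,1}$ is classical (see~\cite{dlt,varopt}):
\begin{equation}\label{eq:opt}
\OPT_k=\min_{\substack{0<\pi_e\le1\\ \sum_e\pi_e\le k}}\ \sum_eC_e^2\Big(\frac1{\pi_e}-1\Big)=\sum_eC_e(\tau_k-C_e)_+,
\qquad\text{where }\sum_e\min\Big\{1,\frac{C_e}{\tau_k}\Big\}=k .
\end{equation}
If $|K|\le k$, then $\OPT_{k,d}=0$ and we set $\tau_k=0$.

\begin{definition}[Reservoir Algorithm]\label{def:res}
A reservoir algorithm has $m$ slots. For each interaction it is told the weight, which slot (if any) holds the arriving edge, and how the arriving and stored edges share endpoints. It then keeps at most $m$ of these edges. It has unlimited randomness, time and auxiliary memory, but it does not see the names of vertices. At query time it reports a number for each $d$-set of stored edges. All other sets receive the estimate $0$.
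\end{definition}

An interaction is a \emph{hit} if its edge is stored, and a \emph{miss} otherwise. The restriction in Definition~\ref{def:res} is that an evicted edge cannot be recognized when it returns. An algorithm has \emph{ratio} $R$ for $(k,d)$ if, on every stream, its degree-$d$ estimates are unbiased and satisfy $V_d\le R\cdot\OPT_{k,d}$. Throughout,
\[
\ell=\ell(m,k)=\ln\frac{m}{m-k}.
\]

\subsection{Link Decay}

Suppose interaction $t$ has timestamp $\theta_t$. The decayed strength of $e$ at time $\theta$ is $\sum_{t:e_t=e}\exp(-(\theta-\theta_t)/\delta)$, the sum being over past interactions~\cite{adr}. We use forward decay~\cite{forward}: we feed the algorithm the weights $a_t=\exp(\theta_t/\delta)$ and multiply its link estimates by $\exp(-\theta/\delta)$ at query time. This rescales both sides of each bound below by the same factor. Hence our results for weighted streams cover link decay, with constants independent of $\delta$ and $\theta$.

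\section{Proposed Algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Mark-TNS} with reservoir size $m\ge2$}\label{alg}
\begin{algorithmic}[1]
\State $\hK=U=\emptyset$; $z=0$; $p=1$ \Comment{$\hC_e=0$ whenever $e\notin\hK$}
\For{each interaction $(e,a)$}
  \If{$e\in\hK$}
    \State $\hC_e=\hC_e+a$
    \If{$e\in U$}
      \State $g_e=g_e+a$; remove $e$ from $U$ if $g_e\ge z$ \Comment{Mark $e$}
    \EndIf
  \Else
    \State with probability $a/\max\{a,2z\}$, add $e$ to $\hK$ with $\hC_e=\max\{a,2z\}$ \Comment{Admit $e$}
  \EndIf
  \While{$|\hK|>m$}
    \State $u^*=\max\big(\{1/2\}\cup\{u_f:f\in U\}\big)$
    \State multiply $\hC_f$ by $p/u^*$ for all $f\in U$; then set $p=u^*$
    \If{$u^*>1/2$}
      \State remove the edge $f\in U$ with $u_f=u^*$ from $U$ and $\hK$ \Comment{Evict $f$}
    \Else
      \State $z=\max\{2^j: j\in\mathbb Z,\ 2^j\le\min_{f\in\hK}\hC_f\}$ \Comment{Start a new phase}
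      \State $U=\{f\in\hK:\hC_f<2z\}$; $p=1$
      \State for each $f\in U$, set $g_f=0$ and draw a fresh $u_f$ uniformly from $(0,1)$
    \EndIf
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\parab{Setup and Key Intuition.} It is natural to evict only among the edges with the smallest estimates. But this makes the victim predictable, and the stream can then send its next interactions to the missing edge. Algorithm~\ref{alg} instead spreads the risk uniformly over edges of comparable strength, as the marking algorithm for paging spreads it over pages~\cite{fiat}.

\parab{Phases and marks.} The algorithm runs in phases, each with a \emph{level} $z$. When a phase starts, the stored edges with estimates in $[z,2z)$ form the set $U$ of \emph{unmarked} edges. Only these can be evicted during the phase. An edge is marked once it has received weight $z$ in the phase, and admitted edges enter marked. The phase ends when the estimates of the remaining unmarked edges have been scaled up by a total factor of two. The estimate of $C_J$ is the product $\hC_J=\prod_{e\in J}\hC_e$.

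\parab{Computational complexity.} The algorithm stores $O(1)$ numbers per edge. Like \textsc{Online-TNS}, it holds one extra edge while processing an arrival. We locate edges with a hash table and keep the marked edges in a heap ordered by $\hC_f$. We keep the unmarked edges in a heap ordered by $u_f$, and store $p\hC_f$ for them so that rescaling is implicit.

Each heap operation can be charged to an arrival or to the insertion of an edge into $U$. An edge that draws $u_f>1/2$ is hit or evicted before its phase can end. So after each of its arrivals, an edge enters $U$ at most twice in expectation before it arrives again. With unit-cost real arithmetic, the expected amortized time is $O(\log m)$ per interaction.

\section{Competitive Unbiased Estimation}

All proofs are given in Appendix~\ref{sec:proofs}. The positive constants $c_d$ and $c'_d$ depend only on $d$.

\begin{theorem}[\textbf{Unbiased and Competitive Estimation}]\label{thm:main}
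On every stream, \textsc{Mark-TNS} has the following properties.
\begin{itemize}
\item[(i)] If $1\le|J|\le m$, then $\E\prod_{e\in J}\hC_e=\prod_{e\in J}C_e$ and $\E\prod_{e\in J}(\hC_e-C_e)=0$.
\item[(ii)] If $1\le k<m$, then $\sum_e\var(\hC_e)\le240\,(1+2\ell)\,\OPT_k$.
\item[(iii)] If $1\le d\le k\le m-2d+1$, then $\sum_{|J|=d}\var(\hC_J)\le c_d\,\ell\,\OPT_{k,d}$.
\end{itemize}
\end{theorem}

Part (i) is the conclusion of \cite[Theorem 1]{adr}. The condition $|J|\le m$ is needed for any reservoir, since larger products vanish. In parts (ii) and (iii), the algorithm is not told $k$ or $d$.

\parab{Optimality.} The factor $\ell$ is necessary throughout the range of Theorem~\ref{thm:main}(iii).

\begin{theorem}[\textbf{Matching Lower Bound}]\label{thm:lower}
Let $1\le d\le k<m$. A reservoir algorithm with ratio $R$ for $(k,d)$ has $R\ge c'_d\,\ell$. For $d=1$, it has $R\ge\ell-O(\log\ell)$ as $\ell\to\infty$. Both bounds hold even if the algorithm need only handle unit-weight streams whose edges form a star.
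\end{theorem}

Thus the best possible ratio is $\Theta_d(\ln\frac m{m-k})$ whenever $d\le k\le m-2d+1$. It has order $k/m$ for $k\le m/2$, order $\log(1/\varepsilon)$ for $k=(1-\varepsilon)m\ge m/2$, and order $\log m$ when $m-k$ is constant.

The paging lower bound alone does not give Theorem~\ref{thm:lower}. It forces many misses, but an algorithm with auxiliary memory could try to guess the lost history of a missed edge. We use a change of measure to show that unbiasedness prevents such guesses from being accurate.

\parab{Estimating Motif Counts.} Let $\mathcal H$ be a family of $d$-subsets of $K$, such as the set of all triangles. It may be specified at query time, independently of the sample. By Theorem~\ref{thm:main}(i), $\sum_{J\in\mathcal H}\hC_J$ is an unbiased estimate of the weighted count $\sum_{J\in\mathcal H}C_J$.

\begin{theorem}[\textbf{Variance of Motif Counts}]\label{thm:motif}
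If $1\le k\le m-2d+1$, then
\[
\var\Big(\sum_{J\in\mathcal H}\hC_J\Big)\le\sum_{J,J'\in\mathcal H}C_{J\cup J'}\Big(\prod_{e\in J\cap J'}(C_e+12\tau_k)-C_{J\cap J'}\Big).
\]
\end{theorem}

The right side is the variance that independent unbiased link estimates with variances $12\tau_kC_e$ would give.

\section{Comparison to Published Baselines}

We compare worst-case ratios for $d=1$ and $k=m-1$, the setting in which priority sampling has ratio at most $1$ on streams without repetitions. Every algorithm in Table~\ref{tab} satisfies Definition~\ref{def:res}.

\begin{table}[ht]
\centering
\caption{Worst-case value of $V_1/\OPT_{m-1}$ with $m$ slots.}\label{tab}
\begin{tabular}{ll}
\toprule
Algorithm & Ratio\\
\midrule
\textsc{Online-TNS}~\cite{adr}, with any fixed initial weight $\phi$ & unbounded\\
Continuous fixed-size Sample and Hold~\cite{ccd,cap} & $\Omega(m/\log^2m)$\\
Unbiased Space Saving~\cite{uss} & $\Omega(\sqrt m)$\\
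Iterative VarOpt~\cite{ivaropt} & $\Omega(\sqrt m)$\\
\textsc{Mark-TNS} & $\Theta(\log m)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[\textbf{Ratios of the Baselines}]\label{thm:base}
The first four bounds in Table~\ref{tab} hold on unit-weight streams without decay. In the third and fourth, $m$ ranges over perfect squares.
\end{theorem}

These are asymptotic worst-case statements. We have not optimized our constants, and we make no empirical claim.

\section{Related work}

Sampling from streams with repeated keys goes back to Counting Samples and Sample and Hold~\cite{gm,ev}, from which we take the admission rule. Cohen~\cite{cap} bounded the variance of Sample and Hold in terms of the total weight of the stream. Ting~\cite{uss} introduced Unbiased Space Saving and analyzed its variance by a martingale argument. Error bounds in terms of residual weight are known for deterministic counters~\cite{berinde}. Bounds of these kinds are well suited to the case where $m$ exceeds $k$ by a constant factor. They do not determine the ratio for $k$ near $m$: on $m+1$ unit edges the total-weight bound has order $m$, whereas $\OPT_{m-1}=O(1)$.

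The closest work on our question is that of Cohen, Duffield, Kaplan, Lund and Thorup~\cite{ivaropt}. They ruled out exact optimality and proposed iterative VarOpt, which they describe as a heuristic in~\cite{varopt}. We know of no earlier determination of the optimal ratio, even for $d=1$.

\textsc{Online-TNS} is closely related to Priority-Based Aggregation~\cite{pba}. The conditioning argument that makes products unbiased comes from priority sampling~\cite{dlt} and its extensions~\cite{gps,adr,ats}. We reuse it in Lemma~\ref{lem:mart}. Chakraborty et al.~\cite{chak} recently obtained space bounds, optimal up to polylogarithmic factors, for counting triangles under repeated arrivals. They count triangles of the underlying simple graph, so multiplicities do not enter their statistic.

Random marking is due to Fiat et al.~\cite{fiat}. Young~\cite{young} showed that the paging ratio is logarithmic in $m/(m-k)$ when the offline cache size $k$ is slightly smaller than $m$. Our eviction count and our hard streams follow the pattern of these analyses. Their results do not apply directly, because here the cost of an eviction is random and depends on earlier decisions, and the benchmark depends only on the final strengths. The change of measure in our lower bound is of Chapman--Robbins type~\cite{cr}.

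\section{Conclusion}

Unbiased estimation of link products is compatible with the best possible order of variance ratio for a single-pass reservoir, namely $\ln\frac m{m-k}$. Our results leave open the leading constant and the boundary range $m-k<2d-1$. The lower bound concerns reservoir algorithms. It does not cover sketches that retain hashed information about evicted edges.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Upper Bounds}

If $|K|\le m$, the level stays at $0$ and all estimates are exact. So assume $|K|>m>k\ge1$, and write $\tau=\tau_k$.

We divide a run into \emph{moves}. An \emph{arrival move} processes one interaction up to the while loop. A \emph{loop move} is one iteration of that loop. The level of a move is the value of $z$ before it, and the state is held constant after the last move. Let $\mathcal F_n$ be the history of the states over the first $n$ moves, with the variables $u_f$ omitted. Define
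\[
M_e=\hC_e+(\text{total weight of the interactions of $e$ yet to arrive}),\qquad M_J=\prod_{e\in J}M_e .
\]
Thus $M_J$ starts at $C_J$ and ends at $\hC_J$. Let $Z$ be the supremum of the levels reached.

\begin{lemma}[Invariants]\label{lem:inv}
In a phase of level $z$, unmarked edges satisfy $z\le p\hC_f<3z$, and marked edges satisfy $\hC_f\ge2z$. The next phase has level at least $2z$. Both before and after any move of level $z$,
\begin{equation}\label{eq:cap}
M_e\le C_e+6z\,\ind\{e\in\hK\}.
\end{equation}
\end{lemma}

\begin{proof}
We always have $1/2\le p\le1$, and the estimate of an edge does not decrease while it is stored. For $f\in U$, the number $p\hC_f$ starts in $[z,2z)$, is unchanged by rescaling, and has gained at most $g_f<z$ from hits. An edge marked by a hit has estimate at least $z+g_f\ge2z$. The other marked edges have estimates at least $2z$ by construction. A phase ends with $p=1/2$, so all estimates are then at least $2z$.

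A rescaled estimate is less than $6z$, and an admitted estimate is at most $a+2z$. Every other increase is the true weight of a hit. This gives \eqref{eq:cap}.
\end{proof}

\begin{lemma}[Martingales]\label{lem:mart}
Each $M_J$ is a nonnegative $(\mathcal F_n)$-martingale. For a move of level $z$, conditionally on the history before it,
\begin{equation}\label{eq:step}
\E(\Delta M_f)^2\le4z^2\,\Pr(f\text{ is admitted})+36z^2\,\Pr(f\text{ is evicted}).
\end{equation}
\end{lemma}

\begin{proof}
After $n$ moves all estimates are bounded by a deterministic constant, since no rescaling factor exceeds $2$. A hit changes no $M_e$. A miss $(f,a)$ changes only $M_f$. The change has mean $0$ and variance $a(2z-a)_+\le4z^2\Pr(f\text{ is admitted})$.

Given the history, the variables $u_f$ with $f\in U$ are independent and uniform on $(0,p)$. This is true when a phase starts. Arrival moves do not inspect these variables, and an eviction reveals only their maximum, which becomes the new $p$, and the edge attaining it.

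A loop move multiplies $\hC_f$, for $f\in U$, by a factor $\rho_f$, which is $0$ if $f$ is evicted and $p/u^*$ otherwise. Fix $I\subseteq U$ and condition on $v=\max(\{1/2\}\cup\{u_f:f\in U\setminus I\})$. Almost surely, all edges of $I$ survive exactly when $u_f<v$ for all $f\in I$. This has probability $(v/p)^{|I|}$, and in that case $u^*=v$. Hence $\E\prod_{f\in I}\rho_f=1$. Since the new value of $M_J$ is multilinear in the $\rho_f$, the martingale property follows.

For $I=\{f\}$, the same conditioning gives
\[
\var(\rho_f)=\E[p/v-1]\le2p\,\E[1-v/p]=2p\,\Pr(f\text{ is evicted}).
\]
Finally, $2p\,\hC_f^2\le18z^2/p\le36z^2$ by Lemma~\ref{lem:inv}.
\end{proof}

For $x>0$, let $\sigma_x$ be the first move after which the level is at least $x$, with $\sigma_x=\infty$ if there is none.

\begin{lemma}[Tail of the level]\label{lem:tail}
Let $I\subseteq K$, and suppose $r=m-k+2-|I|\ge1$. Then
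\[
\E\big[M_I(\sigma_x)\,\ind\{\sigma_x<\infty\}\big]\le C_I\min\{1,(\tau/x)^r\}.
\]
\end{lemma}

\begin{proof}
The bound $C_I$ is optional stopping for a nonnegative martingale. Let $h$ be the number of edges with $C_e\ge\tau$, and call the other edges \emph{light}. By \eqref{eq:opt} and $|K|>k$, we have $h<k$, and the light edges have total strength $(k-h)\tau$.

Let $\Phi$ be the sum of $M_J$ over all $r$-sets $J$ of light edges outside $I$. By Lemma~\ref{lem:mart}, $M_I\Phi$ is a nonnegative martingale. Its initial value is at most $C_I((k-h)\tau)^r/r!$.

After move $\sigma_x$, there are $m+1$ stored edges, each with $M_e\ge x$. At least $m+1-h-|I|=k-h+r-1$ of them are light and outside $I$. Therefore
\[
\Phi(\sigma_x)\ge\binom{k-h+r-1}{r}x^r\ge\frac{((k-h)x)^r}{r!}.
\]
Optional stopping for $M_I\Phi$ completes the proof.
\end{proof}

The next lemma is the main step. For a power of two $z$, let $N_z$ be the number of evictions at level $z$. Put $s=m+1-k$ and
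\[
\lambda_k=1+2\ln\frac{m+1}{s}\le1+2\ell .
\]

\begin{lemma}[Evictions]\label{lem:evict}
$z^2\,\E N_z\le2\lambda_k\,\OPT_k\,\min\{z/\tau,\ (\tau/z)^{m-k}\}$.
\end{lemma}

\begin{proof}
At most one phase has level $z$, and if there is one, it starts at move $\sigma_z$. Condition on $\mathcal F_{\sigma_z}$, on the event that this phase occurs. Let $S_0$ be the set of $m+1$ edges then stored, and let $U_0\subseteq S_0$ be the unmarked ones.

Toss in advance an independent coin for each remaining interaction $(e,a)$, and call the interaction \emph{lucky} with probability $\min\{1,a/(2z)\}$. During this phase, a miss is admitted exactly when it is lucky. Let $A$ be the number of edges outside $S_0$ that have a lucky remaining interaction.

\emph{(a) Counting evictions in terms of $A$.} The \emph{deadline} of $f\in U_0$ is the first arrival index at which the weight of its interactions since the start of the phase reaches $z$. It is $\infty$ if there is no such index. The deadlines are fixed by our conditioning. Call $f$ \emph{slow} if none of its remaining interactions strictly before its deadline is lucky. These interactions have total weight less than $z$, so $f$ is slow with probability at least $1/2$. The slowness indicators, the variables $u_f$ and the number $A$ are mutually independent.

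List $U_0$ as $f_1,f_2,\dots$ in nonincreasing order of deadline. Only these edges can be evicted in the phase, each at most once. Consider the moment just before $f_i$ is evicted. Its deadline has not come, and so neither has that of any $f_j$ with $j<i$. If such an $f_j$ has $u_{f_j}>u_{f_i}$, then it is no longer in $U$, so it has been evicted. If it is also slow, it is still absent.

At this moment the reservoir holds $m+1$ edges. So the number of absent edges of $S_0$ equals the number of stored edges outside $S_0$, which is at most $A$. Thus the eviction of $f_i$ implies
\[
\#\{j<i: f_j\text{ is slow and }u_{f_j}>u_{f_i}\}\le A .
\]
Given $u_{f_i}$, the left side stochastically dominates $\mathrm{Bin}(i-1,v)$, where $v=(1-u_{f_i})/2$ is uniform on $(0,1/2)$. For each $0\le j\le i-1$ we have $\int_0^1\Pr(\mathrm{Bin}(i-1,v)=j)\,dv=1/i$. So, given $A$, the edge $f_i$ is evicted with probability at most $2(A+1)/i$. Using the trivial bound $1$ for $i\le s$, we get
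\begin{equation}\label{eq:harm}
\E[N_z\mid\mathcal F_{\sigma_z},A]\le s+2(A+1)\ln\frac{m+1}s\le\lambda_k(s+A).
\end{equation}

\emph{(b) Charging $s+A$ to the optimum.} Call $e$ \emph{big} if $C_e\ge\tau/2$, and \emph{small} otherwise. Let $b$ be the number of big edges, and put
\[
\mu=\sum_{e\text{ big}}(1-C_e/\tau)_+,\qquad D=\sum_{e\text{ small}}C_e .
\]
The equation for $\tau$ in \eqref{eq:opt} gives $b-k\le\mu$. Comparing term by term with $\sum_eC_e(\tau-C_e)_+$ gives
\begin{equation}\label{eq:charge}
\mu\tau^2+D\tau\le2\,\OPT_k .
\end{equation}

If $S_0$ contains $b'$ small edges, then exactly $b-(m+1)+b'$ big edges lie outside $S_0$. A small edge in $S_0$ has $M_e(\sigma_z)/z\ge1$. A small edge outside $S_0$ contributes to $A$ with probability at most $M_e(\sigma_z)/(2z)$. Consequently
\[
s+\E[A\mid\mathcal F_{\sigma_z}]\le b-k+\frac1z\sum_{e\text{ small}}M_e(\sigma_z)\le\mu+\frac1z\sum_{e\text{ small}}M_e(\sigma_z).
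\]
Insert this in \eqref{eq:harm} and remove the conditioning. Lemma~\ref{lem:tail}, with $I=\emptyset$ and $I=\{e\}$, yields
\begin{align*}
z^2\,\E N_z&\le\lambda_k\Big(\mu z^2\min\{1,(\tau/z)^{m-k+2}\}+Dz\min\{1,(\tau/z)^{m-k+1}\}\Big)\\
&\le\lambda_k(\mu\tau^2+D\tau)\min\{z/\tau,(\tau/z)^{m-k}\}.
\end{align*}
Now apply \eqref{eq:charge}.
\end{proof}

Number the edges so that $C_1\ge C_2\ge\cdots$, and put
\[
T_j=\sum_{i>j}C_i^2,\qquad \Gamma_{k,d}=\OPT_k\prod_{j=0}^{d-2}(T_j+\OPT_k).
\]
Empty products equal $1$.

\begin{lemma}[Offline bounds]\label{lem:off}
\hfill
\begin{itemize}
\item[(a)] $\OPT_{k,d}\ge\Gamma_{k,d}/d!$ for $d\le k$.
\item[(b)] $T_j+\OPT_k\ge(k-j)\tau^2$ for $0\le j\le k$.
\item[(c)] $\OPT_{k'}\le(k/k')\,\OPT_k$ for $k'\ge k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take any $k$-summary of degree $d$. Unbiasedness gives $\pi_I>0$ whenever $|I|\le d$. Fix $I$ with $|I|<d$. The inclusion probabilities conditional on $I\subseteq S$ are feasible in \eqref{eq:opt}, so
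\[
\sum_{e\notin I}C_e^2\Big(\frac{\pi_I}{\pi_{I\cup\{e\}}}-1\Big)\ge\OPT_k .
\]
Let $W_j=\sum_{|I|=j}C_I^2/\pi_I$, so that $W_0=1$. Multiply the last display by $C_I^2/\pi_I$ and sum over $|I|=j$. Since $\sum_{e\notin I}C_e^2\ge T_j$, we get
\[
(j+1)W_{j+1}\ge W_j(T_j+\OPT_k).
\]
The same summation for $j=d-1$, together with $1/\pi_I\ge1$, gives
\[
d\sum_{|J|=d}C_J^2(1/\pi_J-1)\ge W_{d-1}\OPT_k .
\]
Combining these inequalities proves (a).

(b) We have $T_j+\OPT_k\ge\sum_{i>j}C_i\max\{C_i,\tau\}\ge\tau^2\sum_{i>j}\min\{1,C_i/\tau\}\ge(k-j)\tau^2$.

(c) Let $\pi$ be optimal for $k$, and define $\pi'$ by $1/\pi'_e-1=(k/k')(1/\pi_e-1)$. Then $\pi'_e\le\min\{1,(k'/k)\pi_e\}$, so $\pi'$ is feasible for $k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:tail} with $k=1$ and $I=\emptyset$ gives $\Pr(Z\ge x)\le(\tau_1/x)^{m+1}$. Hence $\E Z^m<\infty$. In particular, the run almost surely has finitely many phases and terminates. For $|J|\le m$, \eqref{eq:cap} shows that the martingale $M_J$ is dominated by the integrable variable $\prod_{e\in J}(C_e+6Z)$. Therefore $\E\hC_J=C_J$. Expanding the centered product gives the second identity.

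(ii) We treat general $d$, for use in (iii). Consider a move of level $z$. Put $B_e=C_e+6z\ind\{e\in\hK\}$, where $\hK$ is the reservoir before the move. An arrival move changes only one factor of $M_J$, and a loop move adds no edge. So telescoping, \eqref{eq:cap} and Cauchy--Schwarz give
\[
(\Delta M_J)^2\le d\sum_{f\in J}(\Delta M_f)^2\prod_{e\in J\setminus\{f\}}B_e^2\qquad(|J|=d).
\]
In any set of edges, the $(j+1)$st smallest index exceeds $j$. Hence
\[
\sum_{|I|=d-1}\prod_{e\in I}B_e^2\le\prod_{j=0}^{d-2}\sum_{i>j}B_i^2\le\Psi(z):=\prod_{j=0}^{d-2}\big(2T_j+72(m+1)z^2\big).
\]
It follows that $\sum_{|J|=d}(\Delta M_J)^2\le d\,\Psi(z)\sum_f(\Delta M_f)^2$.

By orthogonality of martingale increments and Fatou's lemma, $\var(\hC_J)$ is at most the sum of $\E(\Delta M_J)^2$ over all moves. We bound these terms by \eqref{eq:step}. Each admission at a positive level is followed, before the next arrival, by exactly one eviction, at the same or a higher level. Since $z^2\Psi(z)$ is increasing, we may charge the admission to that eviction. Thus
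\begin{equation}\label{eq:total}
V_d\le40\,d\sum_z z^2\,\Psi(z)\,\E N_z ,
\end{equation}
where $z$ runs over the powers of two.

If $y\in(1/2,1]$ is the largest value of $z/\tau$ not exceeding $1$, then $\sum_z\min\{z/\tau,\tau/z\}=2y+1/y\le3$. For $d=1$ we have $\Psi=1$, and Lemma~\ref{lem:evict} gives $V_1\le240\lambda_k\OPT_k$. This proves (ii).

(iii) Suppose first that $m+1\le3k$. For $j\le d-2$ we have $k-j\ge k/d$, so Lemma~\ref{lem:off}(b) gives $(m+1)\tau^2\le3d(T_j+\OPT_k)$. Therefore
\[
\Psi(z)\le(218d)^{d-1}\max\{1,z/\tau\}^{2d-2}\prod_{j=0}^{d-2}(T_j+\OPT_k).
\]
Since $m-k\ge2d-1$, we have
\[
\max\{1,z/\tau\}^{2d-2}\min\{z/\tau,(\tau/z)^{m-k}\}\le\min\{z/\tau,\tau/z\}.
\]
So \eqref{eq:total} and Lemma~\ref{lem:evict} give
\begin{equation}\label{eq:deg}
V_d\le240\,d\,(218d)^{d-1}\lambda_k\Gamma_{k,d}.
\end{equation}

For general $k$, put $k'=\max\{k,\lceil(m+1)/3\rceil\}$. The hypothesis implies $m+1\ge3d$, so $k'\le m-2d+1$, and \eqref{eq:deg} holds with $k'$ in place of $k$. By Lemma~\ref{lem:off}(c) and (a),
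\[
\Gamma_{k',d}\le(k/k')\,\Gamma_{k,d}\le d!\,(k/k')\,\OPT_{k,d}.
\]
It remains to check that $\lambda_{k'}k/k'\le9\ell$. Note that $\ell\ge k/m$. If $k'=k$, then $\ell\ge1/3$ and $\lambda_k\le1+2\ell\le5\ell$. Otherwise $m/3\le k'\le(m+1)/2$, so $\lambda_{k'}\le1+2\ln2<3$ and $k/k'\le3\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:motif}]
Fix $J,J'\in\mathcal H$ and put $I=J\cup J'$. By \eqref{eq:cap},
\[
\hC_J\hC_{J'}\le\hC_I\prod_{e\in J\cap J'}(C_e+6Z).
\]
Here $r=m-k+2-|I|\ge|J\cap J'|+1$. Optional stopping and Lemma~\ref{lem:tail} give $\E[\hC_I\ind\{Z\ge x\}]\le C_I\min\{1,(\tau/x)^r\}$. Integrating against $ix^{i-1}\,dx$, for $1\le i\le|J\cap J'|$, we obtain
\[
\E[\hC_IZ^i]\le C_I\tau^i\frac r{r-i}\le(i+1)C_I\tau^i\le C_I(2\tau)^i .
\]
The outer inequality also holds for $i=0$. Expanding the product gives $\E[\hC_J\hC_{J'}]\le C_I\prod_{e\in J\cap J'}(C_e+12\tau)$. Subtract $C_JC_{J'}=C_IC_{J\cap J'}$ and sum over $J$ and $J'$.
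\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All edges below belong to one star, so the information about shared endpoints reveals nothing. We may assume that $R$ is finite. In steps (a)--(d), $d=1$.

\emph{(a) The streams.} Put $\nu=m-k$. Choose integers $c\ge1$ and $q$ with $c+\nu<q<n:=m+c$, and a large integer $H$. Each stream begins with one interaction on each of $n$ \emph{initial} edges. It continues with $n-q$ \emph{blocks}, each consisting of $H$ interactions on a single edge.

Under the distribution $P$, each block uses a uniformly random initial edge that no earlier block has used. Under $Q_i$, block $i$ uses a new edge instead, and the other blocks follow the same rule as before.

An offline summary can keep all $n-q$ block edges and a uniform sample of $k-(n-q)=q-c-\nu\ge1$ other edges. Hence every stream of $P$ has
\begin{equation}\label{eq:optP}
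\OPT_k\le\frac{q(c+\nu)}{q-c-\nu}.
\end{equation}
On the streams of $Q_i$, the same construction bounds $\OPT_k$, and hence $V_1$, independently of $H$.

\emph{(b) The view.} The algorithm's \emph{view} consists of its random seed and the outcome of the first interaction of each block, which is either a miss or a hit on a specified slot. The view determines the whole run. In particular, it determines the final estimate $X_i$ of the edge of block $i$. It also determines the number $h_t$ of unused initial edges stored just before block $t$.

Put $j_t=n-t+1$ and $c_t=j_t-h_t$. Given the seed and the earlier outcomes, the outcome of block $t$ has the following probabilities:
\[
\begin{array}{l|cc}
 & \text{each of the $h_t$ possible hits} & \text{a miss}\\ \hline
P,\text{ and }Q_i\text{ for }t<i & 1/j_t & c_t/j_t\\
Q_i\text{ for }t=i & 0 & 1\\
Q_i\text{ for }t>i & 1/(j_t+1) & (c_t+1)/(j_t+1)
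\end{array}
\]

Let $G$ be the set of views in which $c_t\ge c$ for all $t$. If $c_t<c$, then $h_t>m-(t-1)$, so the edge of some earlier block is absent. That edge never returns, and its squared error is at least $H^2$. Thus $Q_i(G^c)=O(H^{-2})$ as $H\to\infty$, with the other parameters fixed.

Put $Y_i=X_i-(H+1)$. Under $P$, this is the error on the edge of block $i$. Under $Q_i$, that edge has strength $H$, so $Y_i$ has mean $-1$ and second moment $O(1)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
\E_{Q_i}[Y_i\ind_G]=-1+O(1/H).
\end{equation}

\emph{(c) Change of measure.} On $G$, the law of the view under $Q_i$ has a density $L_i$ with respect to its law under $P$. This density is a product of one factor per block, and the factors for $t<i$ equal $1$. Condition on the view before block $t$, and suppose that $c_t\ge c$. For $t=i$, the second moment of the factor under $P$ is $j_i/c_i\le j_i/c$. For $t>i$, it is
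\[
\frac{j_t}{(j_t+1)^2}\Big(j_t-c_t+\frac{(c_t+1)^2}{c_t}\Big)=\frac{j_t(j_t+2+1/c_t)}{(j_t+1)^2}\le1+\frac1{c\,j_t}.
\]
Take conditional expectations from the last block backwards. Since $\sum_t1/j_t\le\ln(n/q)$, we get
\[
\E_P[L_i^2\ind_G]\le\frac{j_i}{c}\Big(\frac nq\Big)^{1/c}.
\]
The left side of \eqref{eq:mean} equals $\E_P[Y_iL_i\ind_G]$. Cauchy--Schwarz therefore gives
\[
\E_PY_i^2\ge\big(1-O(1/H)\big)\,\frac c{j_i}\Big(\frac qn\Big)^{1/c}.
\]
Now sum over $i$, use $\sum_i\E_PY_i^2\le\E_PV_1$ and \eqref{eq:optP}, and let $H\to\infty$:
\begin{equation}\label{eq:R}
R\ge\frac c{c+\nu}\Big(1-\frac{c+\nu}q\Big)\Big(\frac qn\Big)^{1/c}\ln\frac{n+1}{q+1}.
\end{equation}

\emph{(d) Parameters.} For large $\ell$, take $c=\lceil\ell\rceil^2\nu$ and $q=\lceil\ell\rceil(c+\nu)$. These values are admissible because $m=\nu\exp(\ell)$. The first three factors in \eqref{eq:R} are $1-O(1/\ell)$, and the last is $\ell-O(\log\ell)$. So $R\ge\ell-O(\log\ell)$.

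For bounded $\ell$, use $n$ distinct unit edges. Then $V_1\ge\OPT_m=n(n/m-1)$, while $\OPT_k=n(n/k-1)$. Letting $n\to\infty$ gives $R\ge k/m=1-\exp(-\ell)$. Together the two bounds give $R\ge c'_1\ell$ in all cases.

\emph{(e) Higher degree.} Suppose an algorithm has ratio $R$ for $(k,d)$, where $d\ge2$. We build a link estimator from it. At query time, simulate the arrival of a set $I$ of $d-1$ new edges, each repeated $H$ times, and report $X_{I\cup\{e\}}/H^{d-1}$ for each original edge $e$. This is an unbiased reservoir algorithm. Its total variance is at most $R\,\OPT^+_{k,d}/H^{2d-2}$, where $\OPT^+$ refers to the extended stream.

Let $k_0=k-d+1$. If $\OPT_{k_0}=0$, the extended stream has at most $k$ edges, and $\OPT^+_{k,d}=0$. Otherwise, consider the following summary, with inverse probability estimates. With probability $1-\varepsilon$ it keeps $I$ and an optimal $k_0$-sample of the original edges. With probability $\varepsilon$ it keeps a uniformly random $d$-set. The sets $J\not\supseteq I$ contribute $O(H^{2d-4})$ to its total variance. Letting $H\to\infty$ and then $\varepsilon\to0$ shows that
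\[
\limsup_{H\to\infty}\OPT^+_{k,d}/H^{2d-2}\le\OPT_{k_0}.
\]

Up to renaming edges, there are finitely many unit-weight star streams of each length. So $H$ can be chosen as a function of the length in such a way that the link estimator has ratio $2R$ for $(k_0,1)$. Hence $2R\ge c'_1\ell(m,k_0)$.

Finally, $\ell(m,k)=\sum_{i=1}^k\ln(1+\frac1{m-i})$. Each of the last $d-1$ terms is at most $d$ times the term with $i=k_0$, because $(1+\frac1{\nu+d-1})^d\ge1+\frac1\nu$. So $\ell(m,k)\le d^2\ell(m,k_0)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
\emph{(a) Online-TNS.} On a miss, this algorithm gives the edge weight $w=\phi$ and a fresh uniform variable $u$. A hit adds $1$ to $w$. On overflow, the edge of least rank $w/u$ is discarded. Feed it $N$ distinct edges, then $m$ blocks of $2N$ interactions on one new edge each, and then $N$ further distinct edges. Fix $m$ and $\phi$, and let $N\to\infty$.

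With probability tending to $\exp(-1)2^{-m}/m!$, exactly $m$ of the first $N$ ranks exceed $\phi N$ and none exceeds $2\phi N$. Suppose this happens. Then each block edge in turn is admitted within its first $N$ interactions with probability at least $1-(1-\frac1{2N})^N>1/3$. In that case it has $1/u>N$, it displaces one of the first $N$ edges, and it ends its block with rank above $N^2$.

So, with probability bounded away from $0$, all stored ranks exceed $N^2$ before the last $N$ edges arrive. For one of these last edges, condition on all other random variables. Its estimate is $(\zeta/\phi)\ind\{u<\phi/\zeta\}$, where $\zeta>N^2$ is the $m$th largest competing rank. Its conditional mean squared error is $\zeta/\phi-1$. Hence $V_1=\Omega(N^3)$, whereas $\OPT_{m-1}\le(\sum_eC_e)^2=O(N^2)$.

\emph{(b) Sample and Hold.} We use the following description from~\cite{ccd,cap}. Each edge $f$ has an independent exponential seed of rate $C_f$. Let $\gamma$ be the $m$th smallest seed among the edges other than $e$. Given $\gamma$, the estimate of $C_e$ is distributed as $(C_e-\xi+1/\gamma)\ind\{\xi<C_e\}$, where $\xi$ is exponential with rate $\gamma$. Direct integration gives mean $C_e$ and variance $(1-\exp(-\gamma C_e))/\gamma^2$.

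On $m+1$ unit edges, $\gamma$ is the maximum of $m$ standard exponential variables. It lies in $[1,2\ln m]$ with probability tending to $1$. So $V_1=\Omega(m/\log^2m)$, whereas $\OPT_{m-1}=2(m+1)/(m-1)$.

\emph{(c) Unbiased Space Saving and iterative VarOpt.} Both algorithms add $1$ to the counter of a hit edge. On a miss at a full reservoir, both distribute one unit among the smallest counters. The first raises a single smallest counter by $1$, and the second raises the lowest counters to a common value. Let $y$ be the new value of the raised counters. With probability $1/y$, the arriving edge replaces the owner of one of them. Each edge's error is a martingale, and this miss contributes conditional variance $y-1$ to the error of the arriving edge.

Let $m=b^2$ with $b\ge3$. Fill the reservoir with groups $1,\dots,b$ of $b$ edges each, giving $b+j$ interactions to each edge of group $j$. Let group $0$ consist of one further edge. Then run stages $j=0,\dots,b-1$. In stage $j$, each edge of group $j$ receives a block of $H$ consecutive interactions. Exactly one of the $m+1$ edges is absent at any time during the stages.

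Let $X$ be the number of misses in the stages. Since $y\ge b+1$, we have $V_1\ge b\,\E X$. Dropping two random edges of group $b$ shows that $\OPT_{m-1}=O(b^2)$. So it suffices to prove that $\E X=\Omega(b^2)$ for large $H$.

Some edge of group $b$ is stored throughout, so the $i$th miss has $y\le2b+i$. There are at most $m$ admissions, and $\sum_i1/(2b+i)$ diverges. Hence $X\le H/3$ with probability $1-o(1)$ as $H\to\infty$. On this event, and for $H>6b$, each block edge ends its block with a counter of at least $2H/3$ and is never evicted afterwards. So, with probability $1-o(1)$, the edge absent at the start of stage $j\ge1$ lies in group $j$ or in a higher group.

If it lies in group $j$, it stays absent until its block. That block then causes at least $b(1-o(1))$ misses in expectation, because each miss leads to admission with probability at most $1/b$.

If it lies in a higher group, then all counters were at least $b+j+1$ just after its eviction. The edges of group $j$ have so far been neither evicted nor hit during the stages. Their counters must therefore have received at least $b$ units in total from misses.

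Sum each of these two counts over $j=1,\dots,b-1$. Each sum is at most $X$, so $2\,\E X\ge b(b-1)(1-o(1))$. Thus $V_1/\OPT_{m-1}=\Omega(b)=\Omega(\sqrt m)$.
\end{proof}

\end{document}
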